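\documentclass[letterpaper,11pt]{amsart}
\title{A Short Proof That Gaussian Conditional Independence Is Not Finitely Axiomatizable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cm}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathrel{\perp\kern-5.5pt\perp}}

\begin{document}

\begin{abstract}
Sullivant proved that a cycle of $n$ conditional independence statements on $n \geq 4$ regular Gaussian variables forces consecutive variables to be independent, and that no proper subset of the cycle does so. We read both assertions off one linear recursion, with no commutative algebra and no counterexample to verify. We then show that, for $n \geq 5$, the implication cannot be derived from rules with fewer than $n$ premises.
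\end{abstract}

\maketitle

\section{Introduction}

Can finitely many rules generate every implication among conditional independence (CI) statements? For discrete random variables, Studen\'y \cite{Studeny} showed that they cannot. For Gaussian random variables, negative answers were found independently by \v{S}ime\v{c}ek \cite{Simecek}, in terms of forbidden minors, and by Sullivant \cite{Sullivant}. This note simplifies the proof of Sullivant's theorem. Throughout, indices are read modulo $n$.

\begin{thm}[Sullivant]\label{thm:main}
Let $n \geq 4$, and let $X = (X_1, \ldots, X_n)$ be a regular Gaussian vector, that is, one with positive definite covariance matrix. If
$$X_i \ind X_{i+1} \mid X_{i+2} \qquad \text{for } i = 1, \ldots, n,$$
then
$$X_i \ind X_{i+1} \qquad \text{for } i = 1, \ldots, n.$$
On the other hand, every proper subset of the first list is satisfied by a regular Gaussian vector that satisfies no statement of the second list.
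\end{thm}

The original proof of the implication uses minimal primes of lattice basis ideals and Hadamard products. The shortest earlier proof of the theorem that we know has two separate parts. For the implication, Drton and Xiao \cite[Example 3.1]{DX} pass to correlations and substitute the resulting equations into one another around the cycle. For proper subsets they refer to \cite[Lemma 2.8]{Sullivant}, where a matrix with four types of entries is written down, shown to be diagonally dominant, and checked against the equations.

We start from the equations of Drton and Xiao and regard them as a linear recursion for the correlations of consecutive variables. On the whole cycle the recursion is a contraction, so its only solution is zero. Once the cycle is cut, the equations merely define some correlations in terms of the others, so any small nonzero values of those others will do. The first observation is only a slight shortening of the argument in \cite{DX}, and Chv\'atal and Wu \cite{CW} use a similar monotonicity to exclude cycles in causal betweenness. The main saving comes from the second observation, which removes the need to find and check an example. Sullivant's matrices are, after relabeling, particular solutions of the recursion.

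An implication that needs all its premises might still be obtained by chaining short rules through intermediate statements. For completeness we exclude this as well, in Section \ref{sec:walks}. That section is not used in the proof of Theorem \ref{thm:main}.

\begin{cor}\label{cor:rules}
For $n \geq 5$, the implication in Theorem \ref{thm:main} cannot be derived from valid rules having fewer than $n$ premises each. Hence no finite list of valid rules yields all CI implications among regular Gaussian variables.
\end{cor}

\section{The Proof}

Let $X$ be a regular Gaussian vector with covariance matrix $\Sigma = (\sigma_{ab})$. We write $A \ind B \mid C$ for $X_A \ind X_B \mid X_C$, where $A, B, C$ are disjoint subsets of $[n] = \{1, \ldots, n\}$. We begin with the standard test for such a statement.

\begin{prop}\label{prop:ci}
The statement $A \ind B \mid C$ holds if and only if the partial covariance
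$$\sigma_{ab \cdot C} = \sigma_{ab} - \Sigma_{a,C}\, \Sigma_{C,C}^{-1}\, \Sigma_{C,b}$$
is zero for all $a \in A$ and $b \in B$.
\end{prop}

\begin{proof}
The residual $R = X - \Sigma_{[n],C}\Sigma_{C,C}^{-1}X_C$ is uncorrelated with $X_C$, hence independent of it. Given $X_C$, the vector $X$ is therefore a translate of the Gaussian vector $R$, and $\operatorname{Cov}(R_a,R_b) = \sigma_{ab\cdot C}$.
\end{proof}

Rescaling the variables affects no CI statement, so we take all variances to be $1$. Put
$$x_i = \sigma_{i,i+1}, \qquad c_i = \sigma_{i,i+2},$$
and let $\cm_n$ be the first list in Theorem \ref{thm:main}. Then $X_i \ind X_{i+1}$ says that $x_i = 0$, and the $i$th statement of $\cm_n$ says that
\begin{equation}\tag{$E_i$}
x_i = c_i\, x_{i+1}.
\end{equation}

\subsection{Solving the recursion}

We solve these equations first on the cycle and then on a path.

\begin{lemma}\label{lem:cycle}
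If $\Sigma$ is positive definite and satisfies $(E_1), \ldots, (E_n)$, then every $x_i$ is zero.
\end{lemma}

\begin{proof}
We have $\max |x_i| \leq \max |c_i| \cdot \max |x_i|$, and $\max |c_i| < 1$ because each $1 - c_i^2$ is a principal minor of $\Sigma$.
\end{proof}

\begin{lemma}\label{lem:path}
For $n \geq 4$, some positive definite $\Sigma$ with unit diagonal and no zero entry satisfies $(E_1), \ldots, (E_{n-1})$.
\end{lemma}

\begin{proof}
Call the correlations other than $x_1, \ldots, x_{n-1}$ \emph{free}. They include $x_n$ and, since $n \geq 4$, every $c_i$. Give them any nonzero values. Then $(E_{n-1}), \ldots, (E_1)$ define $x_{n-1}, \ldots, x_1$ in turn as products of free values, so these too are nonzero. As the free values tend to $0$, the matrix $\Sigma$ tends to the identity, and so becomes positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:cycle} is the implication. After a rotation of the indices, any proper subset of $\cm_n$ omits the $n$th statement, and Lemma \ref{lem:path} supplies the required Gaussian vector.
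\end{proof}

\subsection{Counting walks}\label{sec:walks}

To obtain Corollary \ref{cor:rules}, we choose the free values so that no unwanted CI statement holds. Perturbing the identity by a small multiple of an adjacency matrix is a device of Ln\v{e}ni\v{c}ka and Mat\'u\v{s} \cite{LM}, and realizations near the identity are used systematically by Boege \cite{Boege}. From now on we identify $A \ind B \mid C$ with $B \ind A \mid C$, and we disregard the trivial statements in which $A$ or $B$ is empty.

\begin{lemma}\label{lem:exact}
For $n \geq 5$, some regular Gaussian vector satisfies the first $n-1$ statements of $\cm_n$ and no other CI statement.
\end{lemma}

\begin{proof}
In the proof of Lemma \ref{lem:path}, take $x_n = \delta$ and give every other free correlation the value $\eps \in (0,1/n)$. Then $x_i = \eps^{n-i}\delta$ for $i \in [n]$. Let $G$ be the graph on $[n]$ whose edges are the pairs that are not cyclically consecutive, and let $W$ be its adjacency matrix. At $\delta = 0$ the matrix $\Sigma = I + \eps W$ is positive definite, and expanding $\Sigma_{C,C}^{-1}$ as a geometric series gives
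$$\sigma_{ab\cdot C} = \sum_{\ell \geq 1} (-1)^{\ell-1} w_\ell\, \eps^\ell$$
for distinct $a,b \notin C$. Here $w_\ell$ counts the walks of length $\ell$ from $a$ to $b$ in $G$ whose interior vertices lie in $C$. If such a walk exists, the sum is nonzero for all sufficiently small $\eps>0$. Fix an $\eps$ that works for each of the finitely many triples $(a,b,C)$ admitting a walk. Then fix $\delta > 0$ so small that their partial covariances remain nonzero and $\Sigma$ remains positive definite.

Now suppose that $(a,b,C)$ admits no walk. Then $\{a,b\} = \{i,i+1\}$ for some $i \in [n]$. Also $C \subseteq \{i-1,i+2\}$, since any other element of $C$ would be a common neighbor of $i$ and $i+1$ in $G$. This inclusion is strict, because $i,\, i+2,\, i-1,\, i+1$ is a walk in $G$ when $n \geq 5$. Three cases remain.
\begin{itemize}
\item If $C = \emptyset$, then $\sigma_{ab \cdot C} = x_i \neq 0$.
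\item If $C = \{i-1\}$, then $\sigma_{ab \cdot C} = x_i - \eps x_{i-1}$. This equals $(1-\eps^2)x_i$ for $i > 1$ and $(\eps^{n-1}-\eps)\delta$ for $i = 1$, so it is nonzero.
\item If $C = \{i+2\}$, then $\sigma_{ab \cdot C} = x_i - \eps x_{i+1}$. This equals $0$ for $i < n$ and $(1-\eps^n)\delta \neq 0$ for $i = n$.
\end{itemize}
Thus exactly the intended $n-1$ partial covariances vanish. They have distinct conditioning sets, so by Proposition \ref{prop:ci} no statement $A \ind B \mid C$ with $\#A > 1$ or $\#B > 1$ holds.
\end{proof}

A \emph{rule} asserts that if certain CI statements on $[n]$ hold (its premises), then so does at least one of certain others (its conclusions). It is \emph{valid} if it is true of every regular Gaussian vector. The last step is the usual closure argument; compare \cite{Studeny} and \cite[Lemma 3.2]{Boege}.

\begin{proof}[Proof of Corollary \ref{cor:rules}]
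Consider a valid rule with fewer than $n$ premises, all in $\cm_n$. After a rotation of the indices, the vector of Lemma \ref{lem:exact} satisfies these premises. It therefore satisfies one of the conclusions, which must then belong to $\cm_n$. So $\cm_n$ is closed under all valid rules with fewer than $n$ premises. Since $\cm_n$ does not contain $X_1 \ind X_2$, these rules cannot derive that statement from $\cm_n$, although the implication is true by Theorem \ref{thm:main}. Finally, in a finite list of rules the number of premises is bounded, whichever index sets are substituted into them. Such a list therefore fails for all large $n$.
\end{proof}

\end{document}
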